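# An information ceiling for independent threshold neurons with arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal populations of ON and OFF neurons without spontaneous firing are known to carry $\log(1+\sum_i a_i)$ nats about a scalar stimulus, where $a_i=e^{C_i}-1$ and $C_i$ is the capacity of neuron $i$. We prove that this formula is an upper bound for every kind of noise that is independent across neurons, including spontaneous firing. The bound holds for graded neurons with non-overlapping dynamic ranges and for two-state neurons with arbitrary monotone tuning. Two-state neurons with optimal thresholds always come within one bit of it. The known equality between ON–OFF mixtures, however, fails. For identical binary Poisson neurons with a sufficiently small positive spontaneous rate, balanced mixtures are the only maximizers of information. We then bound $e^I$ for $d$-dimensional stimuli by $\sum_{|A|\le d}\prod_{i\in A}a_i$. This holds for any two-state neurons viewing a pattern with at most $d$ edges, where it is asymptotically attained in the absence of spontaneous firing. It also holds for arbitrary linear filters with binary symmetric noise, which gives a noisy version of Cover's counting theorem. For arbitrary filters and arbitrary two-state noise it holds with $4a_i$ in place of $a_i$.

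## I. Introduction

Efficient coding theory asks how much a group of noisy neurons can convey about a stimulus, and which tuning achieves this. The answer is well understood when noise is weak or when many smooth tuning curves are pooled [1,2]. It is also known in detail for one Poisson neuron, whose optimal activation function is a staircase [3–5]. Exact results for finite noisy populations are rare.

One such result is the Equal Coding Theorem. It was found for pairs of binary Poisson neurons [6] and then for any number of them [7]. Shao, Meister and Gjorgjieva [8] extended it to graded activation functions, general spike statistics and unequal maximal rates. Their result can be written as

$$I_N^{\max}=\log\Big(1+\sum_{i=1}^N a_i\Big),\qquad a_i=e^{C_i}-1, \tag{1}$$

where $C_i$ is the largest information that neuron $i$ can carry alone. The numbers of ON and OFF cells do not appear, so a preference for mixed populations was attributed to the cost of spikes.

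The derivation of Eq. (1) needs neurons that are perfectly silent below threshold, because a spike must rule out part of the stimulus range. It also needs a scalar stimulus and all OFF thresholds below all ON thresholds. When both firing states are noisy, small populations have been optimized numerically [9,10]. For stimuli with several dimensions, the classical limit comes from counting the cells of a hyperplane arrangement [11,12], which takes no account of noise.

Here we show that Eq. (1) is the equality case of an inequality that holds for all noise. The proof rests on a comparison between an arbitrary neuron and one that is silent at rest. We use it to determine the optimal information of step neurons within one bit, to show that spontaneous firing can select ON–OFF splitting without any cost for spikes, and to treat stimuli with several dimensions. To our knowledge, neither the comparison nor the bounds with the exact constants $a_i$ were known.

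## II. Theoretical framework

A stimulus $S$ evokes responses $Y=(Y_1,\dots,Y_N)$. We make two assumptions throughout.

* (i) The responses are independent given $S$.
* (ii) Neuron $i$ has a set of allowed response distributions on a countable set, such as spike counts or binned spike trains. Its activation function assigns one of them to each stimulus. Its capacity $C_i$, the supremum of $I(S;Y_i)$ over all stimulus distributions and activation functions, is positive and finite.

Nothing else is assumed about the noise unless stated. Some restriction on tuning is needed, since otherwise the population reaches $\sum_iC_i$. We consider two classes.

* **Non-overlapping neurons.** The real line is divided into consecutive intervals $D_1<\dots<D_N$. The response distribution of neuron $i$ is constant to the left of $D_i$, constant to its right, and arbitrary inside it. This includes the populations of Ref. [8].
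* **Two-state neurons.** Neuron $i$ responds according to $(1-g_i(s))P_i+g_i(s)Q_i$, where $P_i\ne Q_i$ are fixed and $0\le g_i\le1$. Any neuron read out as "spike or no spike" has this form. If $g_i$ switches once between 0 and 1, we call it a *step neuron*. It is ON if it switches upward and OFF otherwise.

Logarithms are natural, $h$ is the binary entropy, and $I=I(S;Y)$. For two distributions $P$ and $Q$, let $J(p)$ be the information that one sample gives about which was used, when $Q$ is used with probability $p$. The function $J$ is concave and vanishes at 0 and 1.

It suffices to prove upper bounds for stimuli with finitely many values. Indeed, $I$ is a supremum over finite quantizations of $Y$. For each quantization it depends on finitely many expectations over $S$, which a finitely supported distribution can match by Carathéodory's theorem.

When every $g_i$ takes only the values 0 and 1, a stimulus determines a *word* $X\in\{0,1\}^N$. For a set of words $\mathcal F$ we define

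$$Z(\mathcal F)=\max e^{I(X;Y)},$$

with the maximum over distributions on $\mathcal F$, and $Z(\emptyset)=0$. Without noise, $Z(\mathcal F)$ is the number of words.

## III. Results

### A. Any neuron can be compared with one that is silent at rest

Suppose a neuron is silent under $P$ and spikes with probability $\rho$ under $Q$. Then $J(p)=h(\rho p)+\rho p\log a$, where $\log(1+a)$ is its capacity. We show that an expression of the same form bounds every neuron.

**Lemma 1.** *Let $P,Q$ be arbitrary, $c\ge0$ and $a>0$. Suppose that $J(p)+cp\le\log(1+a)$ for all $p\in[0,1]$. Then there is $\rho\in[0,1]$ such that*

$$J(p)+cp\le h(\rho p)+\rho p\log a\qquad\text{for all }p\in[0,1]. \tag{2}$$

*Proof.* If the left side is identically zero, take $\rho=0$. Otherwise, since the right side is nondecreasing in $a$, we may assume that the left side has maximum exactly $\log(1+a)$, attained at $p^*>0$.

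We use unnormalized input weights, as in Ref. [5]. With $\eta(t)=t-t\log t$, define for $w_0,w_1\ge0$

$$\phi(w_0,w_1)=\eta(w_0+w_1)+(w_0+w_1)\,J\Big(\frac{w_1}{w_0+w_1}\Big)+cw_1 . \tag{3}$$

The function $\eta(t)+Kt$ has maximum $e^K$ at $t=e^K$. Hence $\phi$ has maximum $1+a$ at $(u_0,u_1)=(1+a)(1-p^*,p^*)$. Let $L=Q/P$ on the support of $P$. Differentiation gives, for $w>0$,

$$\partial_w\phi(w,u_1)=-\log G(w),\qquad G(w)=\exp \mathbb E_P\log(w+u_1L).$$

By the inequality of arithmetic and geometric means,

$$G'(w)=G(w)\,\mathbb E_P\frac1{w+u_1L}\ge1. \tag{4}$$

If $u_0>0$, optimality gives $G(u_0)=1$, and therefore $u_0\le1$. If $u_0=0$, it gives $G(0+)\ge1$. In both cases Eq. (4) shows that $G(w)\ge w+1-u_0$ for $w>u_0$, with the reverse inequality for $0<w<u_0$. Thus $\phi(w,u_1)-\eta(w+1-u_0)$ is largest at $w=u_0$, where it equals $a$.

Set $\rho=a/u_1$. This is at most 1 because $u_1=1+a-u_0$. For $p\in(0,1]$, put $t=u_1/p$ and $w=t-u_1$, so that $w+1-u_0=t-a$. The bound just obtained reads

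$$t\,[J(p)+cp]\le \eta(t-a)+a-\eta(t)=t\log t-(t-a)\log(t-a).$$

Dividing by $t$ and using $a/t=\rho p$ gives Eq. (2). ∎

If $L$ is not constant on the support of $P$, Eq. (4) is strict. Equality in Eq. (2) then requires $p\in\{0,p^*\}$.

In general the right side of Eq. (2) is the information of a Z-channel plus a term linear in $p$. We apply it to one neuron at a time, conditionally on the others, following the Körner–Marton argument for "more capable" channels [13]. A different extremal property of the Z-channel is proved in Ref. [14].

### B. An exchange inequality reduces a code one neuron at a time

**Theorem 1.** *Consider two-state neurons. Let $\mathcal U\subseteq\mathcal F$ be a set of words that agree in coordinate $i$. Let $\mathcal F'$ be obtained from $\mathcal F$ by flipping that coordinate in every word of $\mathcal U$. Then*

$$Z(\mathcal F)\le Z(\mathcal F')+a_iZ(\mathcal U). \tag{5}$$

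*Proof.* Name the states so that $x_i=1$ on $\mathcal U$, and take $\rho$ from Lemma 1 with $c=0$ and $a=a_i$. Let $X$ be a random word of $\mathcal F$ and $X'$ its image in $\mathcal F'$. Let $Y'$ collect the responses of all neurons except $i$, and let $\hat Y_i$ be a response of neuron $i$ to $X'$.

Introduce a flag $F\in\{0,1\}$, independent of the responses given $X$. It equals 1 with probability $\rho$ if $X\in\mathcal U$, and it is 0 otherwise. With $f=\Pr(F=1)$, the chain rule gives

$$I(X;Y')+H(F|Y')=h(f)+I(X;Y'|F). \tag{6}$$

Put $\alpha=\Pr(X\in\mathcal U|Y')$ and $\alpha'=\Pr(X'_i=1|Y')$. Then $I(X;Y_i|Y')=\mathbb EJ(\alpha+\alpha')$. Applying the chain rule to the question whether $X\in\mathcal U$ gives

$$J(\alpha+\alpha')\le J(\alpha)+(1-\alpha)J\Big(\frac{\alpha'}{1-\alpha}\Big). \tag{7}$$

To justify the first term, note that this question distinguishes $Q$ from a mixture $(1-\lambda)P+\lambda Q$. That pair arises from $(Q,P)$ by replacing the response with a fresh sample from $Q$ with probability $\lambda$. Its information is therefore at most $J(\alpha)$.

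By concavity, $tJ(\alpha'/t)$ is nondecreasing in $t$. We may therefore replace $1-\alpha$ by $1-\rho\alpha$ in the last term of Eq. (7), whose mean then becomes $(1-f)I(X';\hat Y_i|Y',F=0)$. Lemma 1 bounds $\mathbb EJ(\alpha)$ by $H(F|Y')+f\log a_i$. Adding $I(X;Y')$ and using Eq. (6), we obtain

$$
\begin{aligned}
I(X;Y)&\le h(f)+f\big[\log a_i+I(X;Y'|F=1)\big]+(1-f)\,I(X';Y',\hat Y_i|F=0)\\
&\le h(f)+f\log\big[a_iZ(\mathcal U)\big]+(1-f)\log Z(\mathcal F').
\end{aligned}
$$

Finally, $h(f)+f\log A+(1-f)\log B\le\log(A+B)$, with equality only at $f=A/(A+B)$. ∎

### C. The equal coding formula becomes an upper bound under arbitrary noise

**Theorem 2.** *Let the stimulus be scalar, with any distribution.*

*(a) Non-overlapping neurons satisfy $e^I\le1+\sum_ia_i$.*

*(b) Two-state neurons satisfy $e^I\le1+\sum_iV_ia_i$, where $V_i$ is the total variation of $g_i$. In particular, $e^I\le1+\sum_ia_i$ for monotone tuning, with any overlap and any order of ON and OFF cells.*

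*Proof of (a).* We use induction on $N$. The case $N=1$ is the definition of $C_1$. If $D_N$ has probability zero, neuron $N$ can be dropped. Otherwise let $P$ be its response distribution outside $D_N$, let $Q$ be its average response distribution on $D_N$, and let $c=I(S;Y_N|S\in D_N)$. For every $p$, the quantity $J(p)+cp$ is the information of neuron $N$ under a reweighted stimulus distribution. It is thus at most $C_N$, and Lemma 1 applies.

The other neurons are constant on $D_N$, so their responses $Y'$ do not change the relative probabilities within $D_N$. Let $\alpha=\Pr(S\in D_N|Y')$, and raise a flag with probability $\rho$ when $S\in D_N$. Then

$$I(S;Y_N|Y')=\mathbb E[J(\alpha)+c\alpha]\le H(F|Y')+f\log a_N .$$

We have $I(S;Y'|F=1)=0$. By induction, with $D_{N-1}$ and $D_N$ merged, $I(S;Y'|F=0)\le\log(1+\sum_{i<N}a_i)$. Equation (6), with $S$ in place of $X$, now gives

$$I\le h(f)+f\log a_N+(1-f)\log\Big(1+\sum_{i<N}a_i\Big)\le\log\Big(1+\sum_{i\le N}a_i\Big).$$

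*Proof of (b).* Take independent uniform variables $\Theta_i$ on $[0,1]$, and put neuron $i$ in state 1 when $g_i(S)>\Theta_i$. This reproduces the responses, and $I\le I(S;Y|\Theta)$ because $\Theta$ is independent of $S$.

Fix $\Theta$, and let $K_i$ count the switches of neuron $i$ as the stimulus increases through its finitely many values. The words lie on a walk in the cube with $K_i$ steps in coordinate $i$. Apply Theorem 1 with $\mathcal U$ consisting of the last word, so that $Z(\mathcal U)=1$. This removes the last step at cost $a_i$, where $i$ is its coordinate. Repeating gives $Z\le1+\sum_iK_ia_i$. Since $\mathbb EK_i\le V_i$, Jensen's inequality completes the proof. ∎

Step neurons that are silent at rest attain Eq. (1) [8]. Among step neurons with given capacities, they therefore form the best possible population.

Theorem 2 also applies to spike timing. Let neuron $i$ emit a Poisson process on $[0,T]$ with intensity $\nu_i(s,t)\in[\nu_{0,i},\nu_{\max,i}]$, monotone in $s$ in the same direction at all times. Then

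$$e^I\le1+T\sum_ic_i,\qquad c_i=\max\big\{\mathbb E[\nu\log\nu]-\mathbb E\nu\,\log\mathbb E\nu\big\}, \tag{8}$$

where the maximum is over distributions of $\nu$ on $\{\nu_{0,i},\nu_{\max,i}\}$. This $c_i$ is the capacity per unit time of the Poisson channel [15].

To prove Eq. (8), regard the occupancy of each time bin of width $\Delta$ as a monotone two-state neuron. It has $a=c_i\Delta+o(\Delta)$, and the binned information converges to $I$ along dyadic refinements. Without spontaneous firing, $c_i=\nu_{\max,i}/e$. For a continuous stimulus, giving each bin its own threshold then approaches equality by Eq. (1). In that case the supremum over all such timing codes is exactly $\log(1+T\sum_i\nu_{\max,i}/e)$.

### D. Step neurons come within one bit of the bound

In this section and the next, the stimulus has a continuous distribution. An *arrangement* of step neurons specifies their ON or OFF types and the order of their thresholds. It produces words $x^0,\dots,x^N$, and moving the thresholds gives these words any desired probabilities. Let $I^{\max}$ be the resulting maximum.

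**Theorem 3.** *For step neurons with any noise and in any arrangement,*

$$1+\tfrac12\sum_ia_i\le e^{I^{\max}}\le1+\sum_ia_i. \tag{9}$$

*Proof.* Only the lower bound remains. Number the neurons by threshold and put $b_i=\sum_y\sqrt{P_i(y)Q_i(y)}$. For probabilities $p_k$ on the words, the cutoff-rate bound [16] states that

$$I\ge-\log\sum_{k,l}p_kp_lB_{kl},\qquad B_{kl}=\prod_{\min(k,l)<i\le\max(k,l)}b_i .$$

Set $b_0=b_{N+1}=0$ and use the nonnegative weights

$$w_k=1-\frac{b_k}{1+b_k}-\frac{b_{k+1}}{1+b_{k+1}},$$

which are known from the magnitude of subsets of a line [17]. In $\sum_lB_{kl}w_l$, neuron $i$ contributes $-b_i(B_{k,i-1}+B_{ki})/(1+b_i)$. This cancels $B_{kl}$ for whichever $l\in\{i-1,i\}$ is farther from $k$. Hence $\sum_lB_{kl}w_l=1$, and the choice $p_k\propto w_k$ gives

$$e^{I^{\max}}\ge\sum_kw_k=1+\sum_i\frac{1-b_i}{1+b_i}. \tag{10}$$

The two-point logarithmic Sobolev inequality [18] says that if $\xi$ takes values $\xi_0,\xi_1$ with probabilities $1-p,p$, then

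$$\mathbb E[\xi^2\log\xi^2]-\mathbb E\xi^2\log\mathbb E\xi^2\le p(1-p)\frac{\log p-\log(1-p)}{2p-1}(\xi_0-\xi_1)^2 .$$

The coefficient is at most $1/2$. Summing over $y$ with $\xi_0=\sqrt{P_i(y)}$ and $\xi_1=\sqrt{Q_i(y)}$ yields $C_i\le1-b_i$. Since $e^t\le(2+t)/(2-t)$ on $[0,1]$, we get $a_i\le2(1-b_i)/(1+b_i)$. ∎

### E. Spontaneous firing breaks the equality between ON–OFF mixtures

Reference [8] remarks that its conclusions persist for binary Poisson neurons with spontaneous firing. The next result shows that equal coding then holds only approximately.

**Theorem 4.** *Consider $N\ge2$ step neurons.*

*(a) If $P_i$ and $Q_i$ have the same support for each $i$, then $e^{I^{\max}}<1+\sum_ia_i$ in every arrangement.*

*(b) Let the neurons be identical, with binary responses and spike probabilities $0<p_0<p_1<1$, where $p_0+p_1\ne1$. Then reversing the type of a suitable outermost neuron of an all-ON or all-OFF population strictly increases $I^{\max}$.*

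*(c) Let the neurons have Poisson counts with mean $r$ at rest and $R$ when active. Put $q=e^{-R}$, $u=q^{q/(1-q)}$ and $a=(1-q)u$. With $m$ ON neurons above $N-m$ OFF neurons, as $r\to0$ at fixed $N$ and $R$,*

$$I^{\max}=\log(1+Na)-\frac{N(1-qu)+a\big[\binom N2-m(N-m)\big]+o(1)}{1+Na}\;r\log\frac1r . \tag{11}$$

*For all sufficiently small $r>0$, the best arrangements are exactly those with all OFF thresholds below all ON thresholds and $|2m-N|\le1$.*

The proof is in Supplemental Material 1. The term $m(N-m)$ has a simple origin. A spontaneous ON spike can be recognized as an error when an OFF neuron fires in the same window. In an all-ON population, the same spike is mistaken for a stronger stimulus.

### F. Patterns with $d$ edges obey a bound of degree $d$ for any two-state noise

For stimuli with $d$ degrees of freedom, the role of $1+\sum_ia_i$ is taken by

$$\Sigma_d(a_1,\dots,a_N)=\sum_{A\subseteq\{1,\dots,N\},\ |A|\le d}\ \prod_{i\in A}a_i. \tag{12}$$

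For $d\ge N$ this is $e^{\sum_iC_i}$. For noiseless neurons it is $\sum_{j\le d}\binom Nj$, the largest number of cells cut out by $N$ hyperplanes in $\mathbb R^d$ [11].

Consider a row of neurons viewing a pattern of dark and bright segments. An *edge* of a word is an index $i\ge1$ with $x_i\ne x_{i-1}$, where $x_0$ is a fixed background value.

We also treat codes of bounded Littlestone dimension [19]. This dimension is $-1$ for the empty set and nonnegative otherwise. For $d\ge0$, it is at least $d+1$ exactly when some coordinate splits the set into two parts of dimension at least $d$. For example, codes with at most $d$ active neurons have dimension at most $d$.

**Theorem 5.** *Consider two-state neurons with any noise. If every word of $\mathcal F$ has at most $d$ edges, or if $\mathcal F$ has Littlestone dimension at most $d$, then*

$$Z(\mathcal F)\le\Sigma_d(a_1,\dots,a_N).$$

*For identical neurons that are silent in state 0, and $d$ uniformly placed edges, this is asymptotically attained. As $N\to\infty$ with $d$ and the noise fixed,*

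$$I=d\log(Na)-\log d!+o(1). \tag{13}$$

*Proof.* We use induction on $N$, with $\Sigma_{-1}=0$. The case $N=0$ is immediate. In the first case take $\mathcal U=\{x\in\mathcal F:x_1\ne x_0\}$. After deleting neuron 1, these words have at most $d-1$ edges against the opposite background. The words of $\mathcal F'$ have at most $d$ edges against the original background.

In the second case, take $\mathcal U$ to be a side of coordinate 1 with dimension at most $d-1$. Such a side exists by definition, and deleting a coordinate cannot raise the dimension. This is the recursion behind the noiseless count in Ref. [20].

In both cases neuron 1 is constant on $\mathcal U$ and on $\mathcal F'$. Theorem 1 gives

$$Z(\mathcal F)\le\Sigma_d(a_2,\dots,a_N)+a_1\Sigma_{d-1}(a_2,\dots,a_N)=\Sigma_d(a_1,\dots,a_N).$$

For Eq. (13), let $q<1$ be the probability that an active neuron stays silent, so that $a=(1-q)q^{q/(1-q)}$. Let $G_k$ count the consecutive silent neurons next to edge $k$, within the adjoining bright segment. This is a truncated geometric variable. Its mean is at most $q/(1-q)$, so its entropy is at most that of the full geometric distribution, which is $-\log a$.

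Put $\ell=\lceil\sqrt N\rceil$. With probability $1-O(N^{-1/2})$, all segments have length at least $\ell$ and no $\ell$ consecutive active neurons are silent. On this event, the long gaps between spikes identify the first and last spike of each bright segment. Then $Y$ and the $G_k$ determine $X$. Fano's inequality gives $H(X|Y)\le-d\log a+o(1)$. Since $H(X)=\log\binom Nd$, the resulting lower bound matches $\log\Sigma_d$. ∎

By comparison, $d$ separate subpopulations coding one variable each reach at most $d\log(1+Na/d)$. The edge code exceeds this by $\log(d^d/d!)$ nats in the limit.

### G. Arbitrary linear filters satisfy a noisy counting theorem

**Theorem 6.** *Let $S\in\mathbb R^d$ have any distribution. Consider two-state neurons in which each $g_i$ is a monotone function of an arbitrary linear projection of $S$.*

*(a) Suppose neuron $i$ has a binary response, with spike probabilities $\delta_i$ and $1-\delta_i$ in its two states, so that $a_i=2e^{-h(\delta_i)}-1$. Then*

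$$e^I\le\Sigma_d(a_1,\dots,a_N).$$

*(b) For any two-state noise, $e^I\le\Sigma_d(4a_1,\dots,4a_N)$.*

The proof is in Supplemental Material 2. A general hyperplane arrangement has no outermost hyperplane from which to start the recursion, so part (a) needs a different comparison. Part (b) follows from the known comparison with erasure channels [13,21].

The edge code is itself a population with linear filters. If the edges lie at half-integers $\tau_k$, the state of neuron $i$ is set by the sign of $\prod_k(\tau_k-i)$. This is an affine function of the $d$ elementary symmetric polynomials of the $\tau_k$. By Eq. (13), the factor 4 in part (b) therefore cannot be lowered below 1.

## IV. Discussion

The quantity $e^{I}-1$, which adds across neurons in Ref. [8], is subadditive under any independent noise for the tuning classes of Theorem 2. Single-cell capacities therefore limit the population information at every population size. For step neurons they determine it within one bit. The equality between ON–OFF mixtures is more fragile. For identical binary Poisson neurons, weak spontaneous firing makes information favor the balanced mixture that Refs. [7,8] selected by its spike cost. This advantage is small, and Eq. (11) is an expansion at fixed $N$.

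Two cases remain open. The first is graded Poisson counts with overlapping dynamic ranges. Equation (8) covers them, but with $Tc_i$ in place of $a_i$, which is weak at high spike counts. The second is arbitrary linear filters with noise other than binary symmetric noise, for which we have not removed the factor 4. We expect the exact constants $a_i$ to suffice in both cases. All our proofs use conditional independence and do not address noise correlations.

## Supplemental Material

### 1. Proof of Theorem 4

**Strict inequality.** Call a state *ambiguous* if the likelihood ratio of the other state to it is not constant on its support. We prove strictness whenever two neighboring neurons are both in ambiguous states between their thresholds. This includes (a).

Removing words from both ends by Theorem 1 reduces the claim to these two neurons, which we label 1 and 2. Let $\pi_0,\pi_1,\pi_2$ be optimal probabilities for their three words. Follow the proof of Theorem 1 with $i=2$ and $\mathcal U=\{x^2\}$. The equality $Z=1+a_1+a_2$ would require all of the following:

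* $f>0$, and hence $\pi_2>0$.
* Neuron 1 carries positive information given $F=0$, and hence $\pi_0>0$.
* $\alpha\in\{0,p^*\}$ almost surely, by the remark after Lemma 1.

On the support of the middle state of neuron 1, however, $\alpha=\pi_2/(\pi_2+\pi_1+\pi_0L_1)$, where $L_1$ is its likelihood ratio. This is positive and not constant, a contradiction.

**Reversing an outermost neuron.** Write $W_0,W_1$ for the two response distributions. Take $\phi$ from Eq. (3) with $c=0$. Its maximizer $(u_0,u_1)$ has positive entries. Define $M_j=(u_0W_0+u_1W_1)/W_j$, regarded as a random variable under $W_j$. Then $M_j>u_j$, $\mathbb EM_j=1+a$ and $\mathbb E\log M_j=0$. For $t\ge-\min(u_0,u_1)$, put

$$\Delta(t)=\phi(u_0+t,u_1)-\phi(u_0,u_1+t).$$

Its derivative is $\Delta'(t)=\mathbb E\log(M_1+t)-\mathbb E\log(M_0+t)$. Thus $\Delta(0)=\Delta'(0)=\Delta'(\infty)=0$.

The function $\Delta''$ is a sum of four simple fractions. It is $O(t^{-3})$ because $M_0$ and $M_1$ have equal means. Over the common denominator, its numerator therefore has degree at most one. It is not identically zero, because the larger value of $M_0$ has probability $p_0$ and that of $M_1$ has probability $1-p_1\neq p_0$. By Rolle's theorem, its only zero is positive. Hence $t\Delta'(t)$ has one strict sign for $t\ne0$, and so does $\Delta(t)$.

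Rename the states if necessary so that $\Delta(t)>0$ for $t\ne0$. Then $u_0>u_1$, since otherwise $t=-u_0$ would give

$$\eta(u_1)>\phi(u_0,u_1-u_0)\ge\eta(u_1).$$

Put $\kappa=u_1/u_0$ and $p=u_0/(1+a+t)$. The two arguments of $\phi$ in $\Delta$ have the same total weight, so

$$J(\kappa p)\ge J(1-p)\qquad(0\le p\le1), \tag{14}$$

with equality only at $p=0$ and $p=u_0/(1+a)$.

Now take an optimal homogeneous population. Both end words have positive probability. Otherwise we could move the probability of the outermost used word to the end word. This leaves the previously varying neurons unchanged and makes a constant neuron conditionally informative, since all responses have full support.

One outermost neuron is in state 0 only on an end interval $D$. Its information given the other responses is $\mathbb EJ(1-\alpha)$, where $\alpha=\Pr(S\in D|Y')$. Reverse this neuron so that it is in state 1 only on the outer part of $D$ holding a fraction $\kappa$ of its probability. The conditional information becomes $\mathbb EJ(\kappa\alpha)$, and $I(S;Y')$ is unchanged. The variable $\alpha$ is positive. It is not constant, because any other neuron has different mean spike probabilities inside and outside $D$. Equation (14) gives a strict gain, which proves (b).

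**Weak spontaneous firing.** We first record a fact about rare events. Let $E\in\{0,1\}$ equal 1 with probability $\epsilon\to0$. Let $Y$ have distribution $\mu_\epsilon$ if $E=0$ and $\nu_\epsilon$ if $E=1$. Suppose these converge in total variation to $\mu$ and $\nu$, and that $\mu_\epsilon$ has the same support as $\mu$. Then

$$I(E;Y)=\big[\nu\{y:\mu(y)=0\}+o(1)\big]\,\epsilon\log(1/\epsilon). \tag{15}$$

To see this, let $\bar\mu=(1-\epsilon)\mu_\epsilon+\epsilon\nu_\epsilon$. Since $D(\mu_\epsilon\|\bar\mu)\le-\log(1-\epsilon)$, we have $I(E;Y)=\epsilon D(\nu_\epsilon\|\bar\mu)+O(\epsilon)$. The negative part of $\log(\nu_\epsilon/\bar\mu)$ has mean at most 1 under $\nu_\epsilon$. The positive part is at most $\log(1/\epsilon)$, equals this value off the support of $\mu$, and stays bounded at each point of the support. Dominated convergence gives Eq. (15).

Consider $m$ ON neurons above $N-m$ OFF neurons, first with $r=0$. On each side, rank the neurons $k=1,2,\dots$ outward from the silent interval. The optimal probabilities [7,8] are $w/(1+Na)$, with these weights:

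* $u$ on the outermost interval of each nonempty side;
* $a$ on every other interval with an active neuron;
* $1-qu$ on the silent interval if one side is nonempty, and $1-2qu$ if both are.

All weights are positive, since $qu\le1/e$. The optimum is unique, because the response distributions of the words are linearly independent and entropy is strictly concave.

Let $w_l$ be the weight of the interval on which exactly $l$ neurons of a given side are active. From $a+qu=u$ we get $\sum_{l\ge k}w_lq^{l-k}=u$. Hence the event that the outermost spike has rank $k$ on that side has weight $a$, and complete silence has weight 1.

For $r>0$, give each neuron an independent Poisson variable of mean $r$, which serves as its count when it is at rest. Let $E=1$ if any of these variables is nonzero, so that $\epsilon=1-e^{-Nr}$. Then

$$I(X;Y)=I(X;Y|E)+I(E;Y)-I(E;Y|X). \tag{16}$$

The first term differs from the information at $r=0$ by $O(r)$, and the other two are at most $h(\epsilon)$. These bounds are uniform in the word probabilities, so the maximizers converge to the optimum above.

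Along any sequence of word probabilities with this limit, Eq. (15) applies to the last two terms of Eq. (16). In the limit, $E=1$ means that one uniformly chosen neuron $j$ has a single spontaneous spike. The response is impossible for the true word at $r=0$ exactly when $j$ is at rest. It is impossible for all words exactly when, in addition, a neuron of the opposite type spikes. Therefore

$$I(E;Y|X)-I(E;Y)=\Big[\sum_j\Pr(j\text{ at rest, no spike of the opposite type})+o(1)\Big]r\log\frac1r,$$

with probabilities evaluated at the optimum for $r=0$.

Let $j$ have rank $k$. The event that there is no spike of the opposite type, and none of rank at least $k$ on its own side, has weight $1+(k-1)a$. The part of this event in which $j$ is active has weight $qu$. The sum over $j$ is thus

$$\frac{N(1-qu)+a\big[\binom m2+\binom{N-m}2\big]}{1+Na}.$$

Using this expansion at the optimum for $r=0$ gives a lower bound on $I^{\max}$. Using it at the maximizers gives the matching upper bound. Since $\binom m2+\binom{N-m}2=\binom N2-m(N-m)$, Eq. (11) follows.

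Every other arrangement has an ON threshold directly below an OFF threshold. Both neurons are active between them, and the active state is ambiguous even at $r=0$. Such an arrangement falls strictly below $\log(1+Na)$ at $r=0$, and by uniform convergence it remains suboptimal for small $r$. Finally, the populations with $m$ and $N-m$ ON neurons are mirror images and carry equal information. This proves (c). ∎

### 2. Proof of Theorem 6

As in Theorem 2(b), we condition on random thresholds. Each state is then the indicator of a half-space. The stimulus takes finitely many values, so we can put the hyperplanes in general position without changing any word. Let $\mathcal F$ be the set of words of their open cells.

**Symmetric noise.** By continuity, assume $0<\delta_i<1/2$. Let $W_x$ be the response distribution of the word $x$. For a nonnegative measure $\mu$ of total mass $|\mu|$, define

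$$\mathcal G_x(\mu)=\exp\sum_yW_x(y)\log\frac{\mu(y)}{W_x(y)}.$$

Since $I\le\max_xD(W_x\|\mu/|\mu|)$, it suffices to find $\mu$ with $|\mu|\le\Sigma_d$ and $\mathcal G_x(\mu)\ge1$ on $\mathcal F$.

For each neuron, choose unit vectors $\psi^i_0,\psi^i_1\in\mathbb R^2$ with positive entries and inner product $\beta_i=(1-a_i)/(1+a_i)$. Put $\psi_x=\bigotimes_i\psi^i_{x_i}$.

**Lemma 2.** *For every $v\in(\mathbb R^2)^{\otimes N}$ there is $\mu$ with $|\mu|\le\|v\|^2$ and $\mathcal G_x(\mu)\ge\langle v,\psi_x\rangle^2$ for all $x\in\{0,1\}^N$.*

*Proof.* Taking absolute values of the entries, we may assume $v\ge0$. The case $v=0$ is trivial.

Let $N=1$. By scaling and symmetry, assume $\langle v,\psi_1\rangle=e^{\theta}$ and $\langle v,\psi_0\rangle=e^{-\theta}$ with $\theta\ge0$. Inverting the Gram matrix and applying Cauchy–Schwarz gives

$$\|v\|^2=(1+a)\big(\cosh^2\theta+a^{-1}\sinh^2\theta\big)\ge e^{2\theta}. \tag{17}$$

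Put $\sigma=1-2\delta$ and $\mu_\theta=\frac{1+a}2(e^{-2\theta/\sigma},e^{2\theta/\sigma})$. Then $\mathcal G_1(\mu_\theta)=e^{2\theta}$ and $\mathcal G_0(\mu_\theta)=e^{-2\theta}$. For $\theta>0$, the condition $|\mu_\theta|\le\|v\|^2$ is equivalent to

$$\frac{2\sinh^2(\theta/\sigma)}{\sinh^2\theta}\le1+\frac1a,$$

and the left side increases with $\theta$.

Let $\theta_0$ be the value at which $\mu_\theta$ is proportional to $W_1$. There $|\mu_\theta|=\mathcal G_1(\mu_\theta)=e^{2\theta}$, so the condition holds by the inequality in Eq. (17). It therefore holds for all $\theta\le\theta_0$. For $\theta>\theta_0$, take $\mu=e^{2\theta}W_1$. Its mass is admissible by Eq. (17), and $\mathcal G_0(\mu)=e^{2\theta-4\theta_0}\ge e^{-2\theta}$.

For $N>1$ we use induction, in the manner of proofs of hypercontractivity [22]. Index the entries of $v$ by $(z',z_N)$ and write $x=(x',x_N)$. For each $z'$, the case $N=1$ applied to $v(z',\cdot)$ gives a measure $\nu_{z'}$ on the responses of neuron $N$. For each $y_N$, the induction hypothesis applied to $z'\mapsto\sqrt{\nu_{z'}(y_N)}$ gives a measure $\mu(\cdot,y_N)$. The total mass is at most $\|v\|^2$. Taking expectations over $Y_N\sim W_{x_N}$, we have

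$$
\begin{aligned}
\mathcal G_x(\mu)^{1/2}&\ge\exp\mathbb E\log\sum_{z'}\psi_{x'}(z')\sqrt{\frac{\nu_{z'}(Y_N)}{W_{x_N}(Y_N)}}\\
&\ge\sum_{z'}\psi_{x'}(z')\,\mathcal G_{x_N}(\nu_{z'})^{1/2}\ \ge\ \langle v,\psi_x\rangle .
\end{aligned}
$$

The middle step holds because the geometric mean of a sum is at least the sum of the geometric means. ∎

It remains to construct $v$. The Gram matrix of the $\psi_x$ is Varchenko's bilinear form [23], and the calculation below finds its magnitude in the sense of Ref. [17]. We use Euler's relation: if a nonempty relatively open convex polyhedron of dimension $k$ is partitioned into relatively open convex polyhedra $\Gamma$, then $\sum_\Gamma(-1)^{k-\dim\Gamma}=1$.

For a face $\Gamma$ of the arrangement, let $A(\Gamma)$ be the set of hyperplanes containing it. Then $|A(\Gamma)|=d-\dim\Gamma$. Define

$$v=\sum_\Gamma\bigotimes_i\chi_i(\Gamma),\qquad
\chi_i(\Gamma)=\begin{cases}-\dfrac{\beta_i}{1+\beta_i}(\psi^i_0+\psi^i_1),&i\in A(\Gamma),\\[2mm] \psi^i_j,&\Gamma\text{ strictly on side }j\text{ of hyperplane }i.\end{cases}$$

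Fix $x\in\mathcal F$. The product $\langle\chi_i(\Gamma),\psi^i_{x_i}\rangle$ equals $1$ if $\Gamma$ is on the same side of hyperplane $i$ as $x$. It equals $-\beta_i$ if $\Gamma$ lies in the hyperplane, and $\beta_i$ if it is on the other side.

Retain each hyperplane independently with probability $1-\beta_i$. Let $K$ be the open cell of the retained arrangement that contains the cell of $x$. Euler's relation gives

$$\langle v,\psi_x\rangle=\mathbb E\sum_{\Gamma\subseteq K}(-1)^{|A(\Gamma)|}=1 .$$

In general position, all $2^{|A(\Gamma)|}$ sign patterns around a face occur as cells. Expanding the tensor products thus gives $v=\sum_{x\in\mathcal F}w_x\psi_x$, and so $\|v\|^2=\sum_xw_x$. Using $2\beta_i/(1+\beta_i)=1-a_i$, we find

$$\|v\|^2=\sum_\Gamma\prod_{i\in A(\Gamma)}(a_i-1)=\sum_{|A|\le d}\Big(\prod_{i\in A}a_i\Big)\sum_{\Gamma:\,A(\Gamma)\supseteq A}(-1)^{|A(\Gamma)|-|A|}=\Sigma_d .$$

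The last step is Euler's relation on the intersection of the hyperplanes in $A$. Lemma 2 now proves (a).

**Arbitrary two-state noise.** By Cauchy–Schwarz,

$$-J''(p)=\sum_y\frac{(P(y)-Q(y))^2}{(1-p)P(y)+pQ(y)}\le\frac{\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2}{p(1-p)}=\frac{2(1-b)}{p(1-p)}.$$

Since also $J\le h$, neuron $i$ satisfies $J\le\lambda_ih$ with $\lambda_i=\min\{1,2(1-b_i)\}$. Equation (10) with $N=1$ gives $\lambda_i\le4a_i$.

Because $I(X;Y)=I(X;Y')+\mathbb EJ(\Pr(X_i=1|Y'))$, the information cannot decrease if neuron $i$ is replaced by a channel that reveals $X_i$ with probability $\lambda_i$ and erases it otherwise. Make this replacement for each neuron in turn, and let $B$ be the revealed set. Its hyperplanes form at most $\sum_{j\le d}\binom{|B|}j$ cells. Jensen's inequality gives

$$e^I\le\mathbb E\sum_{j\le d}\binom{|B|}{j}=\Sigma_d(\lambda_1,\dots,\lambda_N)\le\Sigma_d(4a_1,\dots,4a_N).\qquad∎$$
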